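# Low-Degree Diffusion Models Fit Balanced Phylogenies Bottom-Up, but Not Middle-Out or Top-Down

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can build a phylogenetic tree bottom-up, middle-out or top-down. With unlimited capacity the three paradigms represent the same posteriors, yet Baron, Amin and Wilson found that bottom-up fits best. We prove an asymptotic separation between them for denoisers whose logits have low degree, meaning that they are sums of terms that each read few sequences.

The data are Jukes–Cantor sequences of length $\Theta(\log N)$ on a randomly labelled, perfectly balanced tree with $N$ taxa. All branches have the same short length, except for about $N^\delta$ long ones. A bottom-up denoiser of degree $O(\log N)$, with level-by-level noising, has negative ELBO $O(N^\delta\log^2N)$. Every middle-out or top-down denoiser of degree up to $N^c$ has negative ELBO at least $N^{1-\delta}$, for every label-symmetric noising process that depends only on the topology. For networks built from sums and products, this separates depth $O(\log\log N)$ from depth $\Omega(\log N)$ at any width.

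The lower bound comes from a general theorem that low-degree symmetric statistics cannot locate the deep ancestry of a taxon in a balanced tree. It holds for any finite-state evolutionary process that meets explicit mixing conditions, including occasional branches that erase the sequence. It does not require independent sites.

## 1 Introduction

Simulation-based phylogenetic inference trains a network on simulated pairs of trees and sequences, and then uses it to sample trees for real data. Tree space is huge, so the network builds its answer in small steps. Baron, Amin and Wilson [1] organize the possible steps into three paradigms. A **bottom-up** model merges subtrees, a **middle-out** model grafts one taxon at a time, and a **top-down** model passes taxa down from the root.

In their experiments bottom-up was consistently the most accurate. They offer two possible reasons: noisier training for top-down, and the resemblance between bottom-up generation and likelihood computation. The distinction matters. If the gap comes from training, a better optimizer or noising process should close it. If one paradigm asks the network to compute harder functions, neither will.

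We show that the paradigms can differ enormously in the functions they require, already for Jukes–Cantor data. We measure a denoiser by the *degree* of its logits, which is the number of sequences that a single term may read. The number of terms and their form are unrestricted.

In Sec. 4 we show that a low-degree symmetric statistic has a horizon. It can follow the ancestry of a taxon for only about $\log(\text{degree})$ mixing times. In Sec. 5 we show that middle-out and top-down models must repeatedly make decisions beyond this horizon, whichever order of taxa the topology prescribes. Bottom-up avoids the problem because its state records which taxa form a clade, and averaging over a clade estimates its ancestor. On our Jukes–Cantor family the resulting losses are $O(N^\delta\log^2 N)$ against at least $N^{1-\delta}$, for any fixed $0<\delta<1/4$.

The results have four restrictions. They concern perfectly balanced trees with at least a few long branches. The lower bounds apply to the ELBO, which is the training objective. They cover polynomial networks of any width, but not general softmax or ReLU networks. Finally, they are asymptotic and make no numerical prediction at the sizes studied in [1].

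## 2 Background and motivation

In this section we define the data, the loss, and the class of denoisers. Logarithms are natural unless a base is shown.

### 2.1 Trees and evolutionary models

Let $N=2^h$. The tree $T_0$ is the complete rooted binary tree of height $h$, with the taxa placed on its leaves uniformly at random. A *clade of height $k$* is a vertex of height $k$ together with its descendants. It contains $2^k$ taxa.

An evolutionary model is a Markov kernel $P$ on a finite set $\Sigma$ of sequences. Each child of a vertex with sequence $a$ independently draws its sequence from $P(a,\cdot)$. Independent, identically distributed branch lengths are absorbed into $P$. We write $X_v$ for the sequence at vertex $v$, and we observe the leaf sequences $X_{1:N}$.

In the Jukes–Cantor (JC) model, $\Sigma=\{A,C,G,T\}^L$ and the root is uniform. On a branch of length $t$, each site is independently copied with probability $e^{-4t/3}$ and is otherwise redrawn uniformly. Our separation uses the following instance.

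**The two-length JC model.** Fix $0<t_0<\frac38\log2$ and $0<\delta<\frac14$. Each branch is independently *long*, of length $\frac34\log(2L)$, with probability $N^{\delta-1}$. Otherwise it has length $t_0$.

With $\theta=e^{-4t_0/3}$, the bound on $t_0$ is the Kesten–Stigum condition $2\theta^2>1$. It allows $t_0=0.1$, the mean branch length of the JC data in [1].

### 2.2 Generative paradigms and their loss

Each paradigm passes through states $T_M,\dots,T_0$, one move at a time [1].

- In **bottom-up**, a state is a forest and a move merges two components.
- In **middle-out**, a state is a rooted tree on a subset of the taxa. A move grafts a missing taxon onto an edge, possibly the edge above the root.
- In **top-down**, all taxa begin at the root. A move sends a taxon of minimal depth to one of two children.

A *noising process* is a Markov chain $p(T_1,\dots,T_M\mid T_0)$ that undoes one move per step. We allow any such chain that commutes with relabelling the taxa. It may depend on the topology $T_0$, but not on the sequences or branch lengths. The three noising processes of [1] are examples.

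A *denoiser* gives each available move a real logit, depending on $T_m$ and $X_{1:N}$. A softmax over the moves then gives $q(T_{m-1}\mid T_m,X_{1:N})$. The loss is the expected negative ELBO,

$$
\mathcal L=\sum_{m=1}^M\mathbb E\,D_{\rm KL}\big(p(T_{m-1}\mid T_m,T_0)\,\big\|\,q(T_{m-1}\mid T_m,X_{1:N})\big).\tag{1}
$$

It is at least $-\mathbb E\log q(T_0\mid X_{1:N})$, and hence at least the average posterior entropy.

### 2.3 The degree of a denoiser

A function of $X_{1:N}$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ of the $N$ sequences. Each term may read its sequences in full and in any way. In particular, all polynomials of degree $D$ in the one-hot encoded letters qualify. A denoiser has degree at most $D$ if the logit of every move in every state does.

Degree is controlled by depth. A *product network* starts from arbitrary features of the state, the move, and at most two sequences. It then alternates affine maps with layers that multiply pairs of units. With $\lambda$ product layers it has degree at most $2^{\lambda+1}$, whatever its width and weights. Unnormalized linear attention, covariance pooling and a fixed polynomial activation each use $O(1)$ product layers.

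## 3 Related works

Phyloformer 2 [2], ARTree [3] and subsplit networks [4] are earlier bottom-up, middle-out and top-down models, respectively. Baron et al. [1] prove that the tree distribution of Phyloformer 2 misses certain dependencies between clades. That result does not compare the three iterative paradigms.

Reconstruction from $O(\log N)$ sites, by alternately merging clades and estimating their ancestors, is due to Mossel [5] for balanced trees and to Daskalakis, Mossel and Roch [6] in general. Roch [7] showed that averaged pairwise correlations suffice, and Peres and Roch [8] proved exponential moment bounds for linear ancestral estimates. Our upper bounds adapt these ideas. The main new contribution is the lower bound.

**Do known lower bounds explain the difference between paradigms?** The closest results we know address different obstacles.

- **Some rely on a weak ancestral signal.** Koehler and Mossel [9] proved degree-$N^c$ lower bounds for estimating the root state when the second eigenvalue of the chain is zero, including a version with an unknown tree. Huang and Mossel [10] extended the known-tree bound to chains below the Kesten–Stigum threshold. Our JC model lies on the other side of that threshold, where a degree-one statistic already estimates the root. The difficulty is to find which taxa belong together.
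- **Some concern other tasks and algorithms.** Mossel [11] separated deep from local and shallow algorithms for semi-supervised classification in hierarchical models. Moitra, Mossel and Sandon [12] studied the circuit complexity of root estimation on a known tree.
- **Some concern token order.** Kim et al. [13] showed that masked diffusion models can face hard subproblems that a good generation order avoids. Our bound holds for every order that can be chosen symmetrically from the true topology.

The intuition that the required degree doubles after a fixed number of generations appears in [9], where it follows from exact independence. That independence fails here, and we replace it by an analytic argument. We also borrow the use of Markov's polynomial inequality along a noise semigroup from work on Boolean functions [14, 15].

## 4 A horizon for low-degree statistics

Fix a degree $D\ge1$, integers $j,J\ge1$, numbers $\varepsilon>0$ and $K\ge1$, and a distribution $\pi$ with full support on $\Sigma$. Set

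$$
r=\lfloor\log_2D\rfloor+1,\qquad b=2^{rj+J},\qquad B=N/b,\qquad \eta=\frac1{100\log N}.
$$

We call the $B$ clades with $b$ taxa *blocks*. We assume that, for all $a,z\in\Sigma$,

- **(M1)** $P(a,z)\ge\varepsilon\,\pi(z)$;
- **(M2)** $P^j(a,z)\le K\pi(z)$;
- **(M3)** $|P^J(a,z)/\pi(z)-1|\le\eta/6$;
- **(M4)** $\varepsilon N\ge C_*K^2b^{18}\log^2N$, where $C_*$ is a large absolute constant.

Condition (M1) says that a branch forgets its parent with probability $\varepsilon$. Conditions (M2) and (M3) say that a single lineage mixes partly in $j$ generations and almost completely in $J$. Condition (M4) asks for enough forgetful branches. We do not assume reversibility or independence between sites.

**Theorem 1.** *Assume (M1)–(M4), and fix the positions of the taxa. Let $S$ be a set of taxa that misses at least half of the blocks. Let $u$ and $u'$ lie in two different blocks that $S$ misses. Suppose that $F(X_{1:N})$ has degree at most $D$, is invariant under permuting the sequences outside $S\cup\{u,u'\}$, and changes sign when $X_u$ and $X_{u'}$ are exchanged. Then*

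$$
|\mathbb EF|\le\eta\,\mathbb E|F|.
$$

Think of $S$ as the taxa already placed, and of $F$ as the evidence that $u$ fits some location better than $u'$ does. The theorem says that the mean of this evidence is negligible compared with its size, wherever the two blocks lie. The bound is in $L^1$, which is what lets us control the logarithmic loss.

Mixing alone does not prove this. The lineage of $u$ forgets its past, but the clades that branch off it record that past in detail. The proof, in App. A, removes these side clades in three steps.

1. Clades below forgetful branches are independent copies of one another. A low-degree symmetric statistic is insensitive to any one of them.
2. A side clade can be imitated by small reweightings of these copies. The imitation is at first exact only to low order, but the order doubles with every $j$ generations. At height $rj$ it exceeds $D$.
3. Once its side clades are replaced, the lineage of $u$ runs unobserved for $J$ generations and mixes.

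## 5 Results

We first bound the loss of middle-out and top-down models for general evolutionary processes. We then specialize to JC data, where bottom-up succeeds. Lastly, we show that the hidden structure can be recovered in polynomial time.

### 5.1 Middle-out and top-down models pay for every block

**Theorem 2.** *Assume (M1)–(M4). For every noising process and every denoiser of degree at most $D$,*

$$
\mathcal L\ge\tfrac14B\log B\quad\text{for middle-out},\qquad\qquad\mathcal L\ge\tfrac1{15}B\quad\text{for top-down}.
$$

Any generation order must at some point place the first taxon of each block. By Theorem 1, the denoiser cannot then tell the untouched blocks apart. A noising process can make the location predictable, for example by using depth-first order, but the denoiser must then predict which taxon comes next. App. B accounts for both costs together.

The conditions are easy to check for JC data.

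**Proposition 3.** *Fix $t_0,C>0$ and $0<\delta<1$. Consider a JC model with $L\le\lceil C\log N\rceil$. Suppose its i.i.d. branch lengths are always at least $t_0$, and are at least $\frac34\log(2L)$ with probability at least $N^{\delta-1}$. There are constants $c,\alpha>0$ such that, for large $N$ and all $1\le D\le N^c$, conditions (M1)–(M4) hold with*

$$15b\le(D\log N)^\alpha\le N^\delta.$$

*Proof.* Let $\pi$ be uniform and $\theta=e^{-4t_0/3}$. A branch of length at least $\frac34\log(2L)$ redraws every site with probability at least $(1-\frac1{2L})^L\ge\frac12$. So (M1) holds with $\varepsilon=N^{\delta-1}/2$.

The kernel $P^i$ is a mixture of JC kernels with copying probability at most $\theta^i$. Therefore

$$(1-\theta^i)^L\le P^i(a,z)/\pi(z)\le(1+3\theta^i)^L .$$

A constant $j$ gives (M2) with $K=N^{\delta/8}$, and some $J=O(\log\log N)$ gives (M3). Hence $15b\le15(2D)^j2^J\le(D\log N)^\alpha$ for a constant $\alpha$. Take $c=\delta/(30\alpha)$. The right side of (M4) is then at most $N^{0.85\delta}(\log N)^{O(1)}$, while the left side is $N^\delta/2$. ∎

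This covers the two-length model. It also covers exponential branch lengths shifted by any positive constant.

### 5.2 Bottom-up models succeed on the same data

**Theorem 4.** *Consider the two-length JC model with $L=\lceil C\log N\rceil$, where $C$ is any sufficiently large constant depending on $t_0$. There are constants $c,\alpha>0$ such that the following hold for large $N$.*

*(a) Let the bottom-up noising process split a uniformly chosen largest component at its root in each step. Then a denoiser of degree $O(\log N)$ has*
$$\mathcal L=O(N^\delta\log^2N).$$

*(b) For every middle-out or top-down noising process, every denoiser of degree at most $D$, with $1\le D\le N^c$, has*
$$\mathcal L\ge N/(D\log N)^\alpha\ge N^{1-\delta}.$$

Part (b) follows from Theorem 2 and Proposition 3. Part (a) is proved in App. C. Its noising process differs from the bottom-up process of [1], so the theorem compares the paradigms when each may choose its own noising.

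The posterior entropy is at most the loss in (a). Almost all of the loss in (b) is therefore excess loss. At polylogarithmic degree it is within a polylogarithmic factor of the $O(N\log N)$ loss of a model that ignores the sequences.

The denoiser in (a) averages the sequences in each subtree, takes the covariance of two averages across sites, and applies one scalar polynomial. These steps correspond to the subtree features, covariance pooling and readout of the architecture in [1].

**Corollary 5.** *In the setting of Theorem 4, a bottom-up product network with $O(\log\log N)$ product layers has loss $O(N^\delta\log^2N)$. A middle-out or top-down product network of any width needs $\Omega(\log N)$ product layers to have loss below $N^{1-\delta}$.*

*Proof.* The covariance in App. C is linear in features of pairs of sequences, and a scalar polynomial of degree $d$ takes $\lceil\log_2d\rceil$ product layers. For the lower bound, Theorem 4(b) forces $2^{\lambda+1}>N^c$. ∎

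### 5.3 The tree is easy to recover, but its triplets have no low-degree predictor

The same obstacle appears without any generative model. Let $Y=1$, $-1$ or $0$ according to whether the rooted tree on taxa $1,2,3$ is $((1,2),3)$, $((1,3),2)$ or $((2,3),1)$. The three values are equally likely.

**Theorem 6.** *In the setting of Theorem 4:*

*(a) With probability $1-o(1)$, a polynomial-time algorithm outputs the restriction of $T_0$ to all but at most $N^\delta\log^2N$ taxa. In particular, it determines $Y$ with probability $1-o(1)$.*

*(b) Every $F$ of degree at most $N^c$ satisfies $|\mathbb E[YF]|\le(\mathbb EF^2)^{1/2}/\log N$.*

The proof is in App. D. A bound like (b) is commonly read as evidence of computational hardness [16]. Here it holds for an easy problem, under a standard substitution model, with exchangeable taxa and sites.

## 6 Conclusion

We proved that the choice of generative paradigm can change the required degree of a phylogenetic denoiser from logarithmic to polynomial in $N$. A bottom-up state stores the clades needed for the next decision. The other two paradigms ask for deep relationships before those clades have been recorded. Three questions remain.

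**Other priors.** We do not know whether the lower bound holds with no long branches at all. Yule and uniform tree shapes, and branch lengths that can approach zero, also need further arguments.

**Other networks.** Softmax attention and normalization layers need not have low degree. It remains open whether a similar depth separation holds for the full architecture of [1].

**Other orders.** A noising process that reads the sequences falls outside Theorem 2. Our results also do not decide whether middle-out is better than top-down.

# Appendix

## A Proof of Theorem 1

The *census* of a set of leaves is the vector in $\mathbb R^\Sigma$ that counts how many of them carry each sequence. A *free clade* is an independent clade whose root has law $\pi$. Set

$$
n=\big\lceil(448Kb^8/\eta)^2\big\rceil,\qquad\tau=7D^2/\sqrt n,\qquad\gamma=(32\cdot2^j)^rK\tau .
$$

Since $D<2^r\le b$, we have

$$
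2^{J+1}\gamma\le14Kb^8/\sqrt n\le\eta/32.\tag{2}
$$

### A.1 One of many copies has little influence

**Lemma A.1.** *Let $\xi_1,\dots,\xi_{n'}$ be i.i.d. finitely supported random vectors, with $n'\ge n$. Let $F=f(\xi_1+\dots+\xi_{n'})$, where $f$ is a polynomial of degree at most $D$. Write $\mathbb E_i$ for averaging over $\xi_i$. Then $\mathbb E|F-\mathbb E_1F|\le\tau\,\mathbb E|F|$.*

*Proof.* Let $\Delta_i=1-\mathbb E_i$. For a set $A$ of indices, let $G$ be the sign of $\sum_{i\in A}\Delta_iF$, and define

$$
\phi(s)=\mathbb E\Big[G\prod_{i\in A}(1-s\Delta_i)F\Big].
$$

Each monomial of $F$ involves at most $D$ of the vectors, so $\phi$ is a polynomial of degree at most $D$. For $s\in[0,1]$, each factor $(1-s)+s\mathbb E_i$ is an $L^1$ contraction, so $|\phi(s)|\le\mathbb E|F|$. Markov's polynomial inequality states that $|\phi'(0)|\le2D^2\max_{[0,1]}|\phi|$. Hence

$$\mathbb E\Big|\sum_{i\in A}\Delta_iF\Big|\le2D^2\,\mathbb E|F|.$$

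It follows that $\mathbb E|\sum_i\pm\Delta_iF|\le4D^2\,\mathbb E|F|$ for every choice of signs.

For uniformly random signs, Khintchine's inequality gives $\mathbb E|\sum_i\pm x_i|\ge\|x\|_2/\sqrt3\ge\|x\|_1/\sqrt{3n'}$. Thus $\sum_i\mathbb E|\Delta_iF|\le7D^2\sqrt{n'}\,\mathbb E|F|$. The $n'$ terms on the left are equal by symmetry. ∎

### A.2 Clades as operators

Let $\mathcal F$ be the space of polynomials on $\mathbb R^\Sigma$ of degree at most $D$. Let $\mathcal A$ be the commutative algebra of constant-coefficient differential operators on $\mathcal F$, and let $\mathcal I$ be the ideal of operators with no constant term. Elements of $\mathcal I$ lower the degree. So $\mathcal I^{D+1}=0$, and each element of $1+\mathcal I$ is inverted by a finite geometric series.

For $0\le i\le r$ and $a\in\Sigma$, define

$$(Z_i(a)f)(\nu)=\mathbb Ef(\nu+\xi),$$

where $\xi$ is the census of a clade of height $ij$ with root sequence $a$. By Taylor's formula, $Z_i(a)\in1+\mathcal I$. Put

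$$
\bar Z_i=\sum_a\pi(a)Z_i(a),\qquad U_i(a)=Z_i(a)\bar Z_i^{-1}.
$$

The operator $\bar Z_i$ adds a free clade. The operator $U_i(a)$ exchanges a free clade for one with root $a$.

Set $\|0\|_*=0$ and define, by recursion on the degree of $f$,

$$
\|f\|_*=\max\Big\{|f(0)|,\ \ \frac1\tau\max_{0\le i<r}\sum_z\pi(z)\,\big\|(U_i(z)-1)f\big\|_*\Big\}.
$$

Induction on the degree shows that this is a seminorm on $\mathcal F$. For $A\in\mathcal A$, let $\|A\|\in[0,\infty]$ be the least constant with $\|Af\|_*\le\|A\|\,\|f\|_*$ for all $f$. This quantity is subadditive and submultiplicative. Directly from the definition, for $i<r$ and any operators $A(z)$,

$$
\Big\|\sum_z\pi(z)A(z)\,(U_i(z)-1)\Big\|\le\tau\max_z\|A(z)\|.\tag{3}
$$

The next lemma bounds the seminorm by an $L^1$ norm when enough free clades are present. For $\mathbf n=(n_0,\dots,n_{r-1})$, let $\Xi_{\mathbf n}$ be the total census of independent free clades, $n_i$ of them of height $ij$. Write $\bar Z^{\mathbf n}=\prod_i\bar Z_i^{n_i}$.

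**Lemma A.2.** *If $f\in\mathcal F$ and every $n_i\ge n+\deg f$, then $\|\bar Z^{\mathbf n}f\|_*\le\mathbb E|f(\Xi_{\mathbf n})|$.*

*Proof.* We use induction on $\deg f$. The claim is clear for constants. In general, put $F=f(\Xi_{\mathbf n})$. The first term in the definition of the seminorm is $|(\bar Z^{\mathbf n}f)(0)|=|\mathbb EF|\le\mathbb E|F|$.

For the second term, fix $i<r$ and obtain $\mathbf n'$ by lowering $n_i$ by one. Then

$$
(U_i(z)-1)\bar Z^{\mathbf n}f=\bar Z^{\mathbf n'}f_z,\qquad f_z=(Z_i(z)-\bar Z_i)f .
$$

The polynomial $f_z$ has smaller degree than $f$. By induction, $\|\bar Z^{\mathbf n'}f_z\|_*\le\mathbb E|f_z(\Xi_{\mathbf n'})|$.

Let $\mathbb E_1$ average over the omitted clade. Then $f_z(\Xi_{\mathbf n'})$ is the conditional expectation of $F-\mathbb E_1F$, given all the other clades and given that the omitted clade has root $z$. Therefore

$$
\sum_z\pi(z)\,\mathbb E|f_z(\Xi_{\mathbf n'})|\le\mathbb E|F-\mathbb E_1F|\le\tau\,\mathbb E|F|.
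$$

The last step is Lemma A.1, applied conditionally on the clades of the other heights. ∎

### A.3 Doubling the order of approximation

**Lemma A.3.** *For every $a\in\Sigma$, $\|U_r(a)-1\|\le\gamma$.*

*Proof.* Put $w=2^j$ and $\gamma_i=(32w)^iK\tau$. For $0\le i\le r$ we construct operators $C_i(a)\in\mathcal A$ such that

$$
U_i(a)-C_i(a)\in\mathcal I^{2^i},\qquad\|C_i(a)-1\|\le\gamma_i.\tag{4}
$$

Since $2^r>D$, the case $i=r$ proves the lemma. For $i=0$, take $C_0(a)=1$.

Suppose that (4) holds for some $i<r$. By (2), $w\gamma_i\le\gamma/32\le1/32$, so $(1+\gamma_i)^w\le2$. Let $a_1,\dots,a_w$ be the sequences $j$ generations below a vertex with sequence $a$, and let $\mathbb E_a$ average over them. The clades below them are conditionally independent. Hence

$$
Z_{i+1}(a)=\bar Z_i^{\,w}V(a),\qquad V(a)=\mathbb E_a\prod_{l=1}^wU_i(a_l).
$$

It follows that $U_{i+1}(a)=V(a)\bar V^{-1}$, where a bar denotes the average over $a\sim\pi$.

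Substitute $U_i=C_i+(U_i-C_i)$ in the product. A term with two or more factors $U_i-C_i$ lies in $\mathcal I^{2^{i+1}}$. Modulo this ideal, $V(a)$ therefore equals

$$
G(a)=\mathbb E_a\Big[\prod_lC_i(a_l)+\sum_l\big(U_i(a_l)-C_i(a_l)\big)\prod_{l'\ne l}C_i(a_{l'})\Big].
$$

To bound $G(a)-1$, write $U_i-C_i=(U_i-1)-(C_i-1)$. There are three contributions.

- The first product differs from $1$ by at most $(1+\gamma_i)^w-1\le2w\gamma_i$ in norm.
- The terms containing $C_i(a_l)-1$ have total norm at most $2w\gamma_i$.
- The term containing $U_i(a_l)-1$ equals
$$
\sum_zP^j(a,z)\;\mathbb E_a\Big[\prod_{l'\ne l}C_i(a_{l'})\,\Big|\,a_l=z\Big]\,(U_i(z)-1).
$$
By (M2) and (3), its norm is at most $2K\tau\le2\gamma_i$. There are $w$ such terms.

Thus $\|G(a)-1\|\le6w\gamma_i<\frac12$, and the same bound holds for $\bar G$. Since $\bar G\in1+\mathcal I$, the geometric series gives $\|\bar G^{-1}\|\le2$.

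Set $C_{i+1}(a)=G(a)\bar G^{-1}$. It agrees with $V(a)\bar V^{-1}$ modulo $\mathcal I^{2^{i+1}}$, and

$$\|C_{i+1}(a)-1\|\le2\|G(a)-\bar G\|\le24w\gamma_i\le\gamma_{i+1}.$$

This proves (4) for $i+1$. ∎

### A.4 Removing the side clades

We now prove Theorem 1.

**Writing $F$ as a polynomial.** Let $\nu$ be the census of the taxa outside $S\cup\{u,u'\}$. Average each term of $F$ over all permutations of these taxa, which leaves $F$ unchanged. The number of $d$-tuples of distinct taxa carrying prescribed sequences is a polynomial of degree $d$ in $\nu$. So

$$F=\Phi(X_S,X_u,X_{u'};\nu),$$

where $\Phi$ is a polynomial of degree at most $D$ in $\nu$. We may take $\Phi$ to be antisymmetric in $X_u$ and $X_{u'}$.

**Finding free clades.** At least $B/2-2$ blocks avoid $S\cup\{u,u'\}$. Assign $Q=\lfloor(B/2-2)/r\rfloor$ of them to each $i\in\{0,\dots,r-1\}$. In each block assigned to $i$, fix one clade of height $ij$ and call it a *candidate*.

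By (M1), we can generate the root of a candidate by first tossing a coin with success probability $\varepsilon$. On success we draw the root from $\pi$, and the candidate is a free clade. Otherwise we use the residual kernel. Let $n_i$ be the number of free candidates of height $ij$, and let $\mathcal G$ be the event that every $n_i\ge n+D$.

For large $C_*$, condition (M4) gives $Q\ge N/(4b^2)$ and $\varepsilon(Q-D)\ge2(n+D)$. By the Chernoff bound, $\mathcal G$ fails with probability at most $re^{-n/4}$. This remains true after conditioning on any $D$ candidates and on everything outside the candidates.

Given everything outside them, the candidates with their coins are independent. Let $\mathbb E_l$ average over candidate $l$ and its coin. Decompose $F=\sum_AF_A$ over sets $A$ of candidates, where

$$F_A=\prod_{l\in A}(1-\mathbb E_l)\prod_{l\notin A}\mathbb E_l\,F .$$

Terms with $|A|>D$ vanish, which leaves at most $N^D$ terms. Each depends on at most $D$ candidates and has $\mathbb E|F_A|\le2^D\,\mathbb E|F|$. Hence

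$$
\mathbb E\big[|F|\mathbf 1_{\mathcal G^c}\big]\le r(2N)^De^{-n/4}\,\mathbb E|F|\le\tfrac\eta4\,\mathbb E|F|.\tag{5}
$$

The last step uses $r,D\le b$ and $n\ge10^9b^{16}\log^2N$.

**Replacing the side clades.** Let $o,o'$ be the roots of the blocks containing $u,u'$. Let $v,v'$ be the ancestors of $u,u'$ at height $rj$. Let $v_1,\dots,v_\sigma$ be the other vertices of that height in the two blocks, so that $\sigma<2^{J+1}$.

Let $\mathcal H$ be generated by the coins and by the sequences at all vertices, except those in free candidates and those strictly below $v_1,\dots,v_\sigma$. Given $\mathcal H$, we have $F=f(\Xi_{\mathbf n}+\xi_1+\dots+\xi_\sigma)$. Here $f\in\mathcal F$ is determined by $\mathcal H$, and $\xi_l$ is the census below $v_l$. All these censuses are conditionally independent. Put

$$
g=\bar Z^{\mathbf n}\prod_lZ_r(X_{v_l})\,f,\qquad F^\circ=\big(\bar Z^{\mathbf n}\bar Z_r^{\,\sigma}f\big)(0).
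$$

Then $g(0)=\mathbb E[F\mid\mathcal H]$, while $F^\circ$ is the same expectation with every side clade replaced by a free one. On $\mathcal G$, Lemma A.2 and Jensen's inequality give $\|g\|_*\le\mathbb E[\,|F|\mid\mathcal H]$.

Also $F^\circ=\big(\prod_lU_r(X_{v_l})^{-1}g\big)(0)$. By Lemma A.3 and (2), each inverse is within $2\gamma$ of $1$ in norm. Their product is within $(1+2\gamma)^\sigma-1\le4\sigma\gamma\le\eta/8$ of $1$. So on $\mathcal G$,

$$
\big|\mathbb E[F\mid\mathcal H]-F^\circ\big|\le\tfrac\eta8\,\mathbb E[\,|F|\mid\mathcal H].\tag{6}
$$

**Mixing the two lineages.** Define the $\mathcal H$-measurable weight

$$
W=\frac{\pi(X_v)}{P^J(X_o,X_v)}\cdot\frac{\pi(X_{v'})}{P^J(X_{o'},X_{v'})}.
$$

By (M3), $|W-1|\le\eta/2$, and in particular $W\le2$.

Inside the two blocks, $F^\circ$ depends only on the leaves below $v$ and $v'$. Condition on the coins, on $X_o$ and $X_{o'}$, and on everything outside the two blocks. Under the law weighted by $W$, the clades at $v$ and $v'$ are independent free clades. Exchanging them, with $u$ matched to $u'$, preserves this law and changes the sign of $F^\circ$. Therefore $\mathbb E[\mathbf 1_{\mathcal G}WF^\circ]=0$.

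Combining this with (5) and (6),

$$
\begin{aligned}
|\mathbb EF|&\le\mathbb E\big[|F|\mathbf 1_{\mathcal G^c}\big]+\mathbb E\big[|W-1|\,|F|\big]+\mathbb E\Big[\mathbf 1_{\mathcal G}W\,\big|\mathbb E[F\mid\mathcal H]-F^\circ\big|\Big]\\
&\le\Big(\frac\eta4+\frac\eta2+\frac\eta4\Big)\mathbb E|F|.\qquad∎
\end{aligned}
$$

## B Proof of Theorem 2

### B.1 Reduction to symmetric denoisers

The loss (1) is convex in the logits, and relabelling the taxa in a denoiser does not change its loss. Averaging the logits over all relabellings therefore does not increase the loss, and it preserves the degree bound. So we may assume that the denoiser commutes with relabelling. We may then fix the labelled tree $T_0$. The noising path is now independent of the sequences.

We consider all steps of middle-out, and the first $N$ steps of top-down, in which the taxa leave the root. In both cases the state is determined by the set $S$ of taxa already moved. A move is a pair $(u,e)$, where $u\notin S$ and the *option* $e$ is an edge or a child of the root. Exactly one option $e(u)$ is consistent with $T_0$.

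Let $p(u)$ be the target probability of $(u,e(u))$, and put $y(u,e)=-\mathbb E\log q(u,e)\ge0$. The expected loss in this state is

$$
\mathcal L(S)=\sum_{u\notin S}p(u)\big[\log p(u)+y(u,e(u))\big]\ge0 .
$$

### B.2 The cost of one step

Suppose that $S$ misses at least half of the blocks. Call the taxa in the missed blocks *fresh*, and let $N_f\ge N/2$ be their number.

**Lemma B.1.** *Let $\lambda(u)>0$, with $\lambda(u)=1$ when $u$ is not fresh. Suppose that, for each option $e$, the sum of $\lambda(u)$ over fresh $u$ with $e(u)=e$ is at most $N_f/1.1$. Then*

$$\mathcal L(S)\ge\sum_up(u)\log\lambda(u)-N^{-2}.$$

*Proof.* Let $u,u'$ be fresh taxa in different blocks. The function $F=\log q(u,e)-\log q(u',e)$ is a difference of logits, so it has degree at most $D$. Permutations that fix $S$ pointwise also fix the state and its options, so $F$ has the symmetries required by Theorem 1. Since $\mathbb E|F|\le y(u,e)+y(u',e)$, that theorem gives

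$$y(u,e)\ge\frac{1-\eta}{1+\eta}\,y(u',e)\ge(1-2\eta)\,y(u',e).$$

If $u$ and $u'$ are fresh taxa in the same block, an automorphism of that block gives $y(u,e)=y(u',e)$.

Let $\omega_e=\sum_{u'\text{ fresh}}\mathbb E\,q(u',e)$. Average over fresh $u'$ and apply Jensen's inequality. For fresh $u$ this gives

$$
\exp(-y(u,e))\le(\omega_e/N_f)^{1-2\eta}\le1.1\,\big(\omega_e/N_f+N^{-4}\big).
$$

Here we used $x^{1-2\eta}\le N^{8\eta}\max(x,N^{-4})$ and $N^{8\eta}<1.1$. For every other $u$, Jensen's inequality gives $\exp(-y(u,e))\le\mathbb E\,q(u,e)$. Therefore

$$
\Lambda:=\sum_u\lambda(u)\exp\big(-y(u,e(u))\big)\le\sum_{u\text{ not fresh}}\mathbb E\,q(u,e(u))+\sum_e\omega_e+N^{-2}\le1+N^{-2}.
$$

The summands of $\Lambda$, divided by $\Lambda$, form a probability distribution. The relative entropy of $p$ with respect to it is nonnegative, which says that $\mathcal L(S)\ge\sum_up(u)\log\lambda(u)-\log\Lambda$. ∎

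Note that $\sum_up(u)\log\lambda(u)$ is the conditional expectation of $\log\lambda$ at the next move of the path. It remains to choose weights whose logarithms have a large sum along every path. In states not treated below, we use only that the loss is nonnegative.

### B.3 Middle-out

Consider the states in which $S$ meets fewer than $B/2$ blocks. For fresh $u$, the largest clade that contains $u$ and avoids $S$ consists of $2^{g(u)}$ blocks for some $g(u)\ge0$. Set

$$\lambda(u)=\frac{B}{5\cdot4^{g(u)}}.$$

An edge of the current tree corresponds to a descending path in $T_0$. The maximal clades that avoid $S$ and attach to this edge hang from that path, so they have distinct heights. (When $S$ is empty, there is a single such clade.) The total weight on one option is thus at most

$$\sum_{g\ge0}b\,2^g\frac B{5\cdot4^g}=\frac{2N}5\le\frac{N_f}{1.1},$$

and Lemma B.1 applies.

Every path makes exactly $B/2$ fresh moves from these states. Moving $u$ gives $g(u)$ vertices above the blocks their first placed descendant. There are only $B-1$ vertices above the blocks, so the values $g(u)$ sum to less than $B$. Hence

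$$
\mathcal L\ge\frac B2\log\frac B5-B\log4-\frac1N\ge\frac14B\log B .
$$

The last step holds because (M4) makes $B$ large.

### B.4 Top-down

Consider the states in which $S$ meets between $1$ and $B/4$ blocks. Then $N_f\ge3N/4$, and each child of the root is the correct option for at most $N/2$ taxa. Lemma B.1 applies with $\lambda(u)=4/3$ for all fresh $u$, since $2N/3\le(3N/4)/1.1$.

Every path makes exactly $B/4$ fresh moves from these states. So

$$\mathcal L\ge\frac B4\log\frac43-\frac1N\ge\frac B{15}.\qquad∎$$

## C Proof of Theorem 4(a)

### C.1 Covariances of subtree averages

Let $\chi=1$ on $\{A,G\}$ and $\chi=-1$ on $\{C,T\}$. For sets of taxa $A,A'$, a height $k$ and a site $\ell$, define

$$
\mu_{k,A}^{(\ell)}=\frac{\theta^{-k}}{|A|}\sum_{u\in A}\chi\big(X_u^{(\ell)}\big),\qquad s_k(A,A')=\frac1L\sum_{\ell=1}^L\mu^{(\ell)}_{k,A}\,\mu^{(\ell)}_{k,A'}.
$$

In this subsection we condition on the tree and its branch lengths. A branch $e$ has copying probability $\theta_e\in\{\theta,\frac1{2L}\}$, so $\theta_e\le\theta$. At each site, the correlation of $\chi$ between two leaves is the product of $\theta_e$ along the path that joins them.

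**Lemma C.1.** *Suppose that $A$ and $A'$ each lie in some clade of height $k$ and each contain at least $2^k/4$ taxa. Then, for a constant $c_1=c_1(\theta)>0$ and all $x>0$,*

$$
\Pr\big(|s_k(A,A')-\mathbb Es_k(A,A')|>x\big)\le2\exp\big(-c_1L\min(x,x^2)\big).
$$

*Proof.* Fix a site, and write $\chi_v$ for the value of $\chi$ at vertex $v$. At the root of the clade containing $A$, put $\zeta_v=\chi_v$. Below it, put $\zeta_v=\chi_v-\theta_e\chi_{{\rm parent}(v)}$, where $e$ is the branch above $v$. In breadth-first order these are martingale differences, each with conditional range of length $2$.

We have $\mu_{k,A}=\sum_v\kappa_v\zeta_v$ with deterministic coefficients. At depth $i$ in the clade,

$$0\le\kappa_v\le\theta^{-k}|A|^{-1}(2\theta)^{k-i}\le4(2\theta)^{-i}.$$

So $\sum_v\kappa_v^2\le16\sum_{i\ge0}(2\theta^2)^{-i}<\infty$. By the Azuma–Hoeffding inequality, $\mu_{k,A}$ is sub-Gaussian with a constant depending only on $\theta$. The same holds for $\mu_{k,A'}$.

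A product of two sub-Gaussian variables is sub-exponential, and the sites are independent. The claim is then Bernstein's inequality [17, Secs. 2.7–2.8]. ∎

### C.2 The denoiser

Put $\Delta=(\theta^2-\theta^4)/3$, $s_*=(\theta^2+\theta^4)/2$ and $d=\lceil96\Delta^{-2}\log N\rceil$. With $x(s)=(s+2)/4$, define

$$
R(s)=\sum_{i\ge d\,x(s_*)}\binom di\,x(s)^i\,(1-x(s))^{d-i}.
$$

On $[-2,2]$ this is a binomial tail probability, so it lies in $[0,1]$. By Hoeffding's inequality, $R\le N^{-3}$ on $[-2,\theta^4+\Delta]$ and $R\ge1-N^{-3}$ on $[\theta^2-\Delta,2]$. For every real $s$, the binomial theorem gives $|R(s)|\le\max(1,|s|/2)^d$.

Let $\beta=5\log N$. If two components $A,A'$ both have the smallest size in the forest, and this size is $2^k$, give their merge the logit $\beta R(s_k(A,A'))$. Give every other merge the logit $0$. This denoiser has degree at most $2d=O(\log N)$.

### C.3 Bounding the loss

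Call a vertex *clean* if there is no long branch below it. Given the tree and lengths, the covariance of two distinct clades of height $k$ has mean in $[0,\theta^2]$. The mean equals $\theta^2$ for siblings with a clean parent, and it is at most $\theta^4$ for non-siblings.

Let $\mathcal E$ be the event that all these covariances, at all heights, are within $\Delta$ of their means. There are at most $N^2$ of them. For large $C$, Lemma C.1 gives $\Pr(\mathcal E^c)\le N^{-10}$.

**On $\mathcal E$.** In any state of the noising path, the smallest components form some number $a\ge1$ of sibling pairs. The target is uniform on these pairs. Let $\varphi$ be the fraction of them whose parent is not clean.

The softmax normalizer is at most $aN^5+2N^2$. The average logit of the target pairs is at least $\beta(1-N^{-3})(1-\varphi)$. So the loss of this step is at most

$$\beta\varphi+(\beta+2)N^{-3}.$$

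The number $\varphi$ is the conditional probability that the next merge on the path creates a vertex that is not clean. Its expected sum over all steps is therefore the expected number of such vertices. The expected number of long branches is at most $2N^\delta$, and each lies below at most $h$ vertices. The total contribution of $\mathcal E$ is at most $2\beta hN^\delta+o(1)$.

**Off $\mathcal E$.** The loss of each step is at most $2\log N+2\beta\max|R(s)|$, where the maximum is over the same covariances $s$. Take $C$ large enough that $c_1L\ge2d$. Lemma C.1 then gives $\Pr(|s|>2+x)\le2e^{-2dx}$ for $x\ge0$. Since $R(s)^2\le\exp(d(|s|-2)_+)$, we obtain $\mathbb ER(s)^2\le3$.

By the Cauchy–Schwarz inequality, the total contribution of $\mathcal E^c$ is at most

$$N\big(2N^{-10}\log N+2\beta\sqrt{3N^2}\,N^{-5}\big)=o(1).$$

Hence $\mathcal L=O(N^\delta\log^2N)$. ∎

## D Proof of Theorem 6

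### D.1 Recovering the tree

Start with each taxon as a singleton set. In round $k=0,\dots,h-1$, link two sets when $s_k(A,A')>s_*$, and merge each connected group. Then discard the sets with fewer than $2^{k+1}/4$ taxa. At the end, output the tree of merges of the largest remaining set. This takes polynomial time.

Condition on the tree and its branch lengths. Deleting the long branches cuts the tree into *islands*. We first study the ideal run, in which each $s_k$ is replaced by its mean.

We claim that at the start of round $k$ each set lies in one island and in one clade of height $k$, and that no two sets share both. Each set also has at least $2^k/4$ taxa, by the discarding rule. The claim holds for $k=0$. Assume it for $k$, and consider two sets.

- **Same island.** The mean is $\theta^2$ if their clades are siblings, and it is at most $\theta^4$ otherwise.
- **Different islands.** Any path between the sets crosses the long branch above the top vertex of one of the two islands. By the size condition, that vertex has height at least $k-2$. So the path has at least $2k-2$ branches, and the mean is at most $\theta^{-3}/(2L)$. This is at most $\theta^4$ for large $N$.

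The ideal run therefore merges exactly the sibling sets within each island, and the claim holds for $k+1$. Its sets do not depend on the sequences. By Lemma C.1 and a union bound, the real run agrees with it with probability $1-o(1)$.

Two events concerning the branch lengths also have probability $1-o(1)$.

1. At most $N^\delta\log^2N$ taxa lie below a long branch. The expected number of such taxa is at most $hN^\delta$.
2. No clade with at most $\sqrt N$ taxa contains two long branches. A union bound over the clades of height $\lfloor h/2\rfloor$ gives failure probability at most $4N^{2\delta-1/2}$.

On these events, every vertex in the root's island has at least half of its descendant taxa in that island. This follows from the second event for clades with at most $\sqrt N$ taxa, and from the first for larger clades.

By induction, the sets in the root's island are exactly its nonempty intersections with the taxa of the clades of height $k$, and none of them is discarded. The output is thus $T_0$ restricted to the taxa of that island. By exchangeability, it contains taxa $1,2,3$ with probability $1-o(1)$. This proves (a).

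### D.2 Predicting a triplet

Average $F$ over the permutations of taxa $4,\dots,N$, and take its antisymmetric part in taxa $2$ and $3$. These operations preserve $\mathbb E[YF]$ and the degree bound, and they do not increase $\mathbb EF^2$.

Condition on the positions of the taxa, which determine $Y$. If taxa $1,2,3$ lie in three different blocks, Theorem 1 applies with $S=\{1\}$, $u=2$ and $u'=3$. The remaining positions have probability at most $3b/N$. By the Cauchy–Schwarz inequality,

$$
|\mathbb E[YF]|\le\big(\eta+\sqrt{3b/N}\big)\,(\mathbb EF^2)^{1/2}.
$$

Proposition 3 gives $b\le N^\delta$, which proves (b) for large $N$. ∎
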